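# Lo's semiparametric bounds given all the Black–Scholes moments: closed forms for small variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The lognormal distribution is not determined by its moments. Even all the Black–Scholes moments therefore leave an interval of possible prices for a European option. We study this interval for a fixed strike as the total variance $v$ tends to zero.

For strikes above one quarter of the forward price, the sharp bounds on the time value are asymptotic to elementary multiples of the Black–Scholes value. These multiples differ from one except at the money, where the relative deviations are $-3v/4$ and $3v/8$ to first order. For strikes below one quarter of the forward price, the lower bound is zero. The upper bound there is exponentially larger than the Black–Scholes value, and we compute its exponential rate.

Above the quarter, we also find the asymptotics of the sharp bounds on the variance of the out-of-the-money payoff. Both sets of formulas extend to a number of moments of order $1/v$, beyond an explicit threshold.

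## 1 Introduction

A semiparametric bound is the largest or smallest expected payoff compatible with given moments of the asset price. Scarf [15] and Lo [12] found the upper bound for a call from two moments, and Jansen, Haezendonck and Goovaerts [9] treated up to four. Zuluaga, Peña and Du [17] gave closed forms for three moments and for the variance of the payoff. They observed that the second moment never improves Merton's lower bound [13], while the third improves it only near the money.

This suggests asking where the improvement ends. If we keep supplying the moments of the Black–Scholes model, which strikes are eventually reached, and how close do the bounds come to the Black–Scholes price?

The bounds cannot meet at every strike, because other distributions have the same moments (Heyde [7], Leipnik [10]; see Christiansen [3] for this moment problem). Cristi, Russo and Zhang [4] recently constructed moment sequences for which the resulting ambiguity is arbitrarily severe. We have not found the size of the Black–Scholes interval in the literature. For fixed data and finitely many moments, it can be computed by semidefinite programming (Bertsimas and Popescu [2]). We seek formulas instead, and obtain them for a fixed strike as the total variance $v$ tends to zero.

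First (Section 2), we bound the expected payoff. With forward price 1, a strike $K>1/4$ is reached after about $(2/v)\log\bigl(K/(2\sqrt K-1)\bigr)$ moments, and a strike $K\le1/4$ is never reached. Beyond this threshold both bounds have closed-form asymptotics (Theorem 2). For example, given all the moments, the limiting range for a put struck at $1/2$ is 55% to 131% of its Black–Scholes price. For $K\le 1/4$ we find the exponential rate of the upper bound (Theorem 3). Second (Section 3), we bound the variance of the payoff under the hypotheses of Theorem 2. Proofs are collected in the Appendix.

Several ingredients come from other areas. The orthogonal polynomials of the lognormal law are the Stieltjes–Wigert polynomials. Their difference equation and limiting zero distribution, including the edge at $1/4$, are known (see Forrester [6] and its references). Theorem 1 is essentially a financial reading of those facts. The idea of rescaling Stieltjes transforms around a point is taken from Eichinger, Lukić and Simanek [5], whose theorem on orthogonal polynomials concerns a fixed determinate measure and does not apply here.

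By duality, our bounds are errors of one-sided polynomial approximation, studied for Lebesgue measure by Motornyi and Motornaya [14]. At the money, our limit problem and its constants $1/12$ and $1/24$ are classical (Hörmander [8], Littmann [11]). Away from the money it has an exponential weight, and we solve it by adapting the transform method used in [11].

## 2 Bounds on the expected payoff

Normalize the forward price to 1 and ignore discounting. Let $P$ be the law of $S=\exp(\sqrt v\,Z-v/2)$, where $Z$ is standard normal and $v=\sigma^2T$. For $n\in\{1,2,\dots,\infty\}$, let $\mathcal M_n$ be the set of distributions $\nu$ on $[0,\infty)$ with
$$\mathbb E_\nu(S^k)=e^{vk(k-1)/2}\qquad\text{for all integers }0\le k\le n.$$

For a strike $K>0$, let $W=(S-K)^+$ if $K\ge1$, and $W=(K-S)^+$ if $K<1$. By put–call parity, $\mathbb E_\nu((S-K)^+)=(1-K)^++\mathbb E_\nu(W)$. Bounding the call is thus the same as bounding its time value $\mathbb E_\nu(W)$. We set
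$$\overline p_n=\sup_{\nu\in\mathcal M_n}\mathbb E_\nu(W),\qquad \underline p_n=\inf_{\nu\in\mathcal M_n}\mathbb E_\nu(W),\qquad p=\mathbb E_P(W).$$
Merton's bound is the inequality $\underline p_n\ge0$.

### 2.1 Strikes that the moments do not reach

**Theorem 1** *Let $v>0$. If $n<\infty$, $N=\lfloor n/2\rfloor+1$ and $1+e^{-Nv}K\ge2\sqrt K$, then $\underline p_n=0$. If $K\le1/4$, then $\underline p_\infty=0$.*

Proof. Given in Section 4.1. □

### 2.2 Bounds at the strikes that are reached

We now fix $K$, let $n$ depend on $v$, and assume
$$v\to0,\qquad e^{-nv/2}\to t\in[0,1),\qquad 1+tK<2\sqrt K. \tag{1}$$
The choice $n=\infty$ is allowed. In that case $t=0$, and the last condition reads $K>1/4$. Define
$$\theta=\arccos\frac{1+tK}{2\sqrt K},\qquad b=\frac{\pi\log K}{2\theta},\qquad \eta=\frac b{\sinh b}.$$

**Theorem 2** *Assume (1). If $K\ne1$, then*
$$\frac{\underline p_n}{p}\to\eta^2,\qquad \frac{\overline p_n}{p}\to\eta\,e^{b\coth b-1}.$$
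*If $K=1$, then*
$$\frac{\underline p_n}{p}=1-\frac{\pi^2v}{12\theta^2}+o(v),\qquad \frac{\overline p_n}{p}=1+\frac{\pi^2v}{24\theta^2}+o(v).$$

Proof. Given in Section 4.3. □

For $n=\infty$ and $K=1$ we have $\theta=\pi/3$. The elasticity of the at-the-money price with respect to volatility tends to 1 as $v\to0$. Hence the implied volatilities compatible with all the moments run from
$$\sigma\left(1-\tfrac34v+o(v)\right)\quad\text{to}\quad\sigma\left(1+\tfrac38v+o(v)\right).$$

**Corollary 1** *Fix $K>1/4$, and let $n^*$ be the least $n$ with $\underline p_n>0$. Then $vn^*\to2\log\dfrac K{2\sqrt K-1}$ as $v\to0$.*

Proof. The bound $\underline p_n$ increases with $n$. If $nv$ tends to a smaller limit, Theorem 1 applies for small $v$. If it tends to a larger limit, Theorem 2 applies. □

### 2.3 The upper bound at low strikes

For $0\le x\le1/4$ put $\rho(x)=\frac12(1+\sqrt{1-4x})$, and define
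$$I(K)=\frac{\pi^2}6+2\int_0^K\log\rho(x)\,\frac{dx}x=\frac{\pi^2}6-2\,\mathrm{Li}_2(1-\rho(K))+\log^2\rho(K).$$
The second form follows from the substitution $x=\rho(1-\rho)$. Since $\mathrm{Li}_2(\frac12)=\frac{\pi^2}{12}-\frac12\log^22$, we have $I(1/4)=\frac12\log^24$.

**Theorem 3** *Fix $0<K\le1/4$. If $v\to0$ and $nv\to\infty$ (with $n=\infty$ allowed), then $v\log\overline p_n\to-I(K)$.*

Proof. Given in Section 4.1. □

For comparison, $v\log p\to-\frac12\log^2K$, and
$$\tfrac12\log^2K-I(K)=\int_K^{1/4}\log\frac{\rho(x)^2}x\,\frac{dx}x>0\qquad(K<1/4).$$
So the largest implied volatility, divided by $\sigma$, tends to $|\log K|/\sqrt{2I(K)}$. This exceeds 1 for $K<1/4$, and is about $1.36$ at $K=0.1$.

### 2.4 An inventory application

Let $S$ be a demand with mean 1, $K$ the stock, $a$ the unit price and $c$ the unit cost. The worst expected profit over $\mathcal M_n$ is $a(\min\{K,1\}-\overline p_n)-cK$.

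Take $K=1$ and $v\to0$. With two moments, Scarf's worst case [15] falls short of the lognormal profit by an amount asymptotic to $a(\frac12-\frac1{\sqrt{2\pi}})\sqrt v$. By Theorem 2, knowing all the moments reduces the shortfall to $3av^{3/2}/(8\sqrt{2\pi})$, to leading order.

## 3 Bounds on the risk of the payoff

As in [17], we measure risk by variance. For $n\ge2$ let
$$\overline r_n=\sup_{\nu\in\mathcal M_n}\mathrm{Var}_\nu(W),\qquad \underline r_n=\inf_{\nu\in\mathcal M_n}\mathrm{Var}_\nu(W),\qquad r=\mathrm{Var}_P(W).$$

**Theorem 4** *Assume (1). If $K\ne1$ and $\xi_\pm=1\pm\sqrt{1-\eta^2}$, then*
$$\frac{\underline r_n}r\to\eta\,\xi_-e^{b\coth b-\xi_-},\qquad \frac{\overline r_n}r\to\eta\,\xi_+e^{b\coth b-\xi_+}.$$
*If $K=1$, then $r-\underline r_n\sim\pi v^2/(24\theta^2)$ and $\overline r_n-r\sim\pi v^2/(12\theta^2)$.*

Proof. Given in Section 4.3. □

The table evaluates the limits in Theorems 2 and 4 for $n=\infty$.

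| $K$ | $\underline p_\infty/p$ | $\overline p_\infty/p$ | $\underline r_\infty/r$ | $\overline r_\infty/r$ |
|---|---|---|---|---|
| 0.3 | 0.010 | 3.313 | 0.045 | 2.444 |
| 0.5 | 0.547 | 1.309 | 0.838 | 1.117 |
| 0.8 | 0.958 | 1.021 | 0.997 | 1.003 |
| 2 | 0.769 | 1.133 | 0.951 | 1.037 |

## 4 Appendix

### 4.1 The orthogonal polynomials

Put $q=e^{-v}$ and $(q)_k=\prod_{l=1}^k(1-q^l)$. After a change of scale in [16, §2.7] (see also [6, (1.21)]), the orthogonal polynomials of $P$ with value 1 at the origin are
$$\Pi_N(x)=\sum_{k=0}^N\frac{(q)_N}{(q)_k(q)_{N-k}}\,q^{k(k-1)}(-x)^k,\qquad \mathbb E_P(\Pi_N^2)=q^{-N}(q)_N.$$
Their zeros are positive and simple, and those of consecutive polynomials interlace. Comparing coefficients gives
$$\Pi_N(y)+y\,\Pi_N(q^2y)=(1+q^Ny)\,\Pi_N(qy), \tag{2}$$
$$\Pi_N(x/q)=q^{-N}\Pi_N(x)-(q^{-N}-1)\,\Pi_{N-1}(x). \tag{3}$$

**Lemma 5** *For fixed $v$, the bounds $\overline p_n,\underline p_n,\overline r_n,\underline r_n$ converge as $n\to\infty$ to their values at $n=\infty$.*

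Proof. The sets $\mathcal M_n$ decrease and contain $\mathcal M_\infty$. Any sequence $\nu_n\in\mathcal M_n$ is tight, and each power of $S$ is eventually uniformly integrable along it. So a subsequence converges weakly to a member of $\mathcal M_\infty$, and the expectations of $W$ and $W^2$ converge too. □

**Lemma 6** *Let $N\ge1$.*

*(i) Suppose $1+q^NK\ge2\sqrt K$. Then either $K<1$ and $\Pi_N$ has no zero in $[0,K]$, or $K>1$ and it has no zero in $[K,\infty)$.*

*(ii) For $0<y\le1/4$ we have $\Pi_N(y)\ge\rho(y)\Pi_N(qy)>0$.*

Proof. Consider the inequality
$$c+y/c\le1+q^Ny. \tag{4}$$
Suppose $0<c<1$ and (4) holds at $y_0$. By linearity it holds on $[0,y_0]$. The statement $\Pi_N(y)\ge c\,\Pi_N(qy)>0$ is true for small $y$. By (2) and (4), it passes from $qy$ to $y$ whenever $y\le y_0$. Hence it holds on $(0,y_0]$. Taking $c=\rho(y_0)$ gives (ii). Taking $y_0=K$ and $c=\sqrt K$ gives (i) for $K<1$.

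The hypothesis of (i) excludes $K=1$. For $K>1$ take $c=\sqrt K$. Then $q^N\ge(2c-1)/c^2>1/c$, so (4) holds on $[K,\infty)$. With $\hat\Pi=(-1)^N\Pi_N$, the statement $0<\hat\Pi(y)\le c\,\hat\Pi(qy)$ is true for large $y$. By (2) and (4), it passes from $y$ to $qy$ whenever $y\ge K$. Hence it holds on $[K,\infty)$. □

**Proof of Theorem 1.** The Gauss quadrature on the zeros of $\Pi_N$ is a distribution matching the first $2N-1\ge n$ moments. By Lemma 6(i), $W$ vanishes on its support. If $K\le1/4$, this applies to every finite $n$, and Lemma 5 finishes the proof. □

**Proof of Theorem 3.** For the upper estimate, choose $N\le n/2$ with $Nv\to\infty$ and $Nv^2\to0$. All zeros of $\Pi_N$ exceed $1/4$, so $\Pi_N$ is positive and decreasing on $[0,K]$. Therefore $W\le K\,\Pi_N(S)^2/\Pi_N(K)^2$, and Lemma 6(ii) gives
$$\overline p_n\le K\,q^{-N}(q)_N\prod_{l\ge0}\rho(q^lK)^{-2}.$$
Take logarithms and multiply by $v$. The products become Riemann sums of monotone integrable functions. Since $\int_0^\infty\log(1-e^{-u})\,du=-\pi^2/6$, we get $\limsup v\log\overline p_n\le-I(K)$.

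For the lower estimate, let $n$ be finite and $2N-2\ge n$. Put $y=qK$ and
$$\mathcal K(x,y)=\sum_{k<N}\Pi_k(x)\Pi_k(y)/\mathbb E_P(\Pi_k^2).$$
Since $\Pi_{N-1}(y)\neq0$, there is a distribution on $\mathbb R$ that matches the moments up to order $2N-2$, has mass $1/\mathcal K(y,y)$ at $y$, and has its other atoms at the zeros of $\mathcal K(\cdot,y)$ [1, Ch. 1]. Those zeros exceed $1/4$, because each $\Pi_k$ is positive on $(-\infty,1/4]$. Hence $\overline p_n\ge(K-y)/\mathcal K(y,y)$.

Let $M$ be the largest integer with $y'=q^{-M}y\le1/4$. Lemma 6(ii), which is trivially true for $\Pi_0$ as well, gives
$$\mathcal K(y',y')\ge\mathcal K(y,y)\prod_{l=1}^M\rho(q^{-l}y)^2.$$
Also $\mathcal K(x,y')\ge\mathcal K(y',y')$ for $x\le y'$, so
$$\mathcal K(y',y')=\mathbb E_P\bigl(\mathcal K(S,y')^2\bigr)\ge\mathcal K(y',y')^2\,P(S\le y').$$
Combining these estimates,
$$\overline p_n\ge K(1-q)\,P(S\le y')\prod_{l=1}^M\rho(q^{-l}y)^2.$$
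By Lemma 5 this holds for $n=\infty$ too. As $v\to0$, $v$ times the logarithm of the right side tends to $-\frac12\log^24+2\int_K^{1/4}\log\rho(x)\,dx/x=-I(K)$. □

### 4.2 The limit problem

A *Pick function* is an analytic function on the upper half-plane $\mathbb C_+$ with nonnegative imaginary part. It has a unique representation
$$c_0+c_1z+\int\Bigl(\frac1{x-z}-\frac x{1+x^2}\Bigr)d\mu(x),\qquad c_0\in\mathbb R,\ c_1\ge0,\ \mu\ge0,$$
with $\int d\mu/(1+x^2)<\infty$ [1, Ch. 3]. Pick functions that are bounded at one point form a normal family. Their locally uniform convergence implies vague convergence of the measures $\mu$. The constant $i$ has measure $dx/\pi$.

Put $\beta=2b$. Let $\mathcal S$ be the set of analytic functions on $\mathbb C_+$ with modulus at most 1. For $s\in\mathcal S$ and $j=1,2$ define
$$\Delta_s(z)=2\pi i\,e^{-\beta z}\frac{s(z)e^{2\pi iz}}{1-s(z)e^{2\pi iz}},\qquad \Phi_j(s)=\frac1\pi\int_0^\infty\mathrm{Re}\bigl[(iy)^j\Delta_s(iy)\bigr]dy.$$
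Since $|\Delta_s(iy)|\le2\pi/(e^{2\pi y}-1)$, each $\Phi_j$ is continuous under locally uniform convergence. Write $s_\alpha$ for the constant function $e^{-2\pi i\alpha}$. It corresponds to atoms on the grid $\alpha+\mathbb Z$.

**Lemma 7** *If $\beta\neq0$, the minimum and maximum of $1+\beta^2\Phi_1$ over $\mathcal S$ are $\eta^2$ and $\eta e^{b\coth b-1}$. Those of $1+\frac12\beta^3\Phi_2$ are $\eta\xi_-e^{b\coth b-\xi_-}$ and $\eta\xi_+e^{b\coth b-\xi_+}$. If $\beta=0$, those of $\Phi_1$ are $-1/12$ and $1/24$. Each of these values is attained at some $s_\alpha$.*

Proof. *Step 1: values at the constants.* Expanding the geometric series gives
$$\Phi_j(s_\alpha)=j!\sum_{m\ne0}\frac{e^{2\pi im\alpha}}{(\beta+2\pi im)^{j+1}}.$$
For $\beta>0$, adding the term $m=0$ gives the Fourier series of $\sum_{k\ge0}(\alpha+k)^je^{-\beta(\alpha+k)}$ on $0\le\alpha\le1$. Summing over $k$, with $\xi=\beta\alpha+b\coth b-b$, we obtain
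$$1+\beta^2\Phi_1(s_\alpha)=\eta\,\xi\,e^{b\coth b-\xi},\qquad 1+\tfrac12\beta^3\Phi_2(s_\alpha)=\tfrac12\eta\,(\xi^2+\eta^2)\,e^{b\coth b-\xi}. \tag{5}$$
By analyticity, (5) holds for $\beta<0$ too.

As $\alpha$ runs over $[0,1]$, $\xi$ runs from $\eta e^{-b}$ to $\eta e^b$, and 1 lies strictly between these values. The first function in (5) equals $\eta^2$ at $\alpha=0$ and is stationary at $\xi=1$. The second is stationary where $\xi^2-2\xi+\eta^2=0$. This quadratic is negative at $\xi=1$ and equals $2\xi(b\coth b-1)>0$ at both endpoints. So both roots $\xi_\pm$ come from values $\alpha\in(0,1)$, and the function increases strictly from $\xi_-$ to $\xi_+$.

For $\beta=0$ we have $\Phi_1(s_\alpha)=-\frac12(\alpha^2-\alpha+\frac16)$, which is stationary at $\alpha=\frac12$.

It remains to prove that every stationary $\alpha\in(0,1)$ gives a global extremum over $\mathcal S$, a maximum if $j=1$, and that $s_0$ minimizes $\Phi_1$.

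*Step 2: a comparison formula.* For $s\not\equiv s_\alpha$ put $w=e^{2\pi i(z-\alpha)}$ and
$$G=\pi i\left(\frac{s_\alpha+s}{s_\alpha-s}+\frac{1+w}{1-w}\right)^{-1},\qquad k(z)=\frac{e^{-\beta z}}{\sin^2\pi(z-\alpha)}.$$
Using $\sin^2\pi(z-\alpha)=-(1-w)^2/(4w)$, one checks that
$$\Delta_s-\Delta_{s_\alpha}=kG,\qquad \partial_\alpha\Delta_{s_\alpha}=-\pi^2k. \tag{6}$$
The first fraction in $G$ has nonnegative real part. The second has positive real part and tends to 1 at $i\infty$. So $G$ is a Pick function with no linear term. Let $\mu$ be its measure.

*Step 3: stationary points.* Let $0<\alpha<1$ and $g(u)=ue^{\alpha u}/(e^u-1)$. For $0<\mathrm{Re}\,\zeta<1$ we have $\pi^2/\sin^2\pi\zeta=\int_{\mathbb R}ue^{\zeta u}(e^u-1)^{-1}du$. Hence
$$(iy)^jk(iy)=\int_{\mathbb R}\kappa^{(j)}(u)e^{-iyu}du,\qquad \kappa(u)=\pi^{-2}g(u-\beta).$$
By (6) and Fourier inversion, $\frac d{d\alpha}\Phi_j(s_\alpha)=-\pi^2\kappa^{(j)}(0)$.

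Suppose this derivative vanishes. Then the real constants in the representation of $G$ contribute nothing, and
$$\Phi_j(s)-\Phi_j(s_\alpha)=\int H\,d\mu,\qquad H(x)=\frac1\pi\int_0^\infty\mathrm{Re}\,\frac{(iy)^jk(iy)}{x-iy}\,dy.$$
Fubini's theorem applies because the integrand in the representation of $G(iy)$ is bounded by $(y+1/y)/(1+x^2)$. For $x\ne0$,
$$\frac1{x-iy}=\mathrm{sgn}(x)\int_{xu>0}e^{-xu}e^{iyu}du. \tag{7}$$
Fourier inversion and an integration by parts now give
$$H(x)=|x|\int_{xu>0}e^{-xu}\bigl(\kappa^{(j-1)}(u)-\kappa^{(j-1)}(0)\bigr)du.$$
Since $H$ is continuous at 0, it has constant sign whenever 0 is a global extremum of $\kappa^{(j-1)}$.

The function $e^{-\alpha u}(e^u-1)^{j+1}g^{(j)}(u)$ has the form $\sum_{l=0}^j(c_l+d_lu)e^{lu}$. By Rolle's theorem it has at most $2j+1$ real zeros, counted with multiplicity. The factor $(e^u-1)^{j+1}$ accounts for $j+1$ of them, so $\kappa^{(j)}$ has at most $j$ zeros.

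Now $\kappa$ is positive, and both $\kappa$ and $\kappa'$ vanish at $\pm\infty$. So the only critical point of $\kappa$ is its global maximum. Likewise, the only critical points of $\kappa'$ are its global maximum and minimum. This proves the claim about stationary points.

*Step 4: the minimum of $\Phi_1$.* For $\alpha=0$ we have $|G(iy)|\le\pi\tanh\pi y$. Letting $y\to0$ shows that $\int x^{-2}d\mu<\infty$ and $G(z)=z\int\frac{d\mu(x)}{x(x-z)}$. Therefore
$$\Phi_1(s)-\Phi_1(s_0)=\int d\mu(x)\,\frac1{2\pi}\int_{\mathbb R}\frac{y^2e^{-i\beta y}}{\sinh^2\pi y}\,\frac{dy}{x(x-iy)}.$$
The function $\pi y/\sinh\pi y$ is the characteristic function of the logistic law. So $y^2e^{-i\beta y}/\sinh^2\pi y$ is the Fourier transform of a nonnegative function. By (7), the inner integral is nonnegative. □

### 4.3 Passing to the limit

Assume (1). By Lemma 5, we may replace $n=\infty$ by a finite $n$ that grows sufficiently fast as $v\to0$. Put $N=\lfloor n/2\rfloor+1$, so that $2N-2\le n\le2N-1$ and $q^N\to t$. It suffices to prove each limit along a subsequence of any given sequence $v\to0$, and we pass to subsequences freely.

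Let $f$ be the density of $P$, and put $h=\pi vK/\theta$. For a measure $\nu$, let $\tilde\nu$ be its image under $x\mapsto(x-K)/h$, divided by $hf(K)$. The density of $\tilde P$ is
$$f(K+hu)/f(K)\to e^{-\beta u}\quad\text{locally uniformly.} \tag{8}$$
Let $\varphi_k$ be the orthonormal polynomials of $\tilde P$, with positive leading coefficients. From now on, $\mathcal K(z,u)=\sum_{k<N}\varphi_k(z)\varphi_k(u)$.

**Lemma 8** *Along a subsequence, there are real linear combinations $A,B$ of $\varphi_N$ and $\varphi_{N-1}$ such that, locally uniformly on $\mathbb C$,*
$$A(z)\to\pi^{-1/2}e^{bz}\sin\pi z,\qquad B(z)\to\pi^{-1/2}e^{bz}\cos\pi z.$$

Proof. Let $a_v(z)=\Pi_N(K(1+vz))/|\Pi_N(K(1+iv))|$. Define $z^\pm$ by $1+vz^\pm=q^{\mp1}(1+vz)$, so that $z^\pm\to z\pm1$. Put
$$L_v=-a_v'/a_v,\qquad R_v(z)=a_v(z^+)/a_v(z).$$
The function $L_v$ is Pick because $a_v$ has real zeros. By interlacing, $\Pi_{N-1}/\Pi_N$ is Pick, so (3) gives $\mathrm{Im}\,R_v<0$ on $\mathbb C_+$. With the principal logarithm,
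$$\int_z^{z^+}L_v(\zeta)\,d\zeta=-\log R_v(z). \tag{9}$$
Indeed, the two sides have the same exponential and the same limit $N\log q$ at $i\infty$.

We first prove compactness. By (2), $R_v(z)+y/R_v(z^-)=1+q^Ny$, where $y=K(1+vz)/q\to K$. The $R_v$ form a normal family, and this equation excludes the limits $0$ and $\infty$. So $\log R_v$ is locally bounded.

Suppose $|L_v(i)|\to\infty$ along a subsequence. Then $L_v/|L_v(i)|$ has a nonzero Pick limit, whose integral over $[i,i+1]$ vanishes by (9). Such a function must be a real constant, hence zero, a contradiction.

Thus $L_v$, and therefore $a_v$, is locally bounded on $\mathbb C_+$. Since $|a_v(x+iy)|$ is even in $y$ and increases with $|y|$, the $a_v$ are locally bounded on $\mathbb C$. Let $a$ be a subsequential limit. It is entire, nonzero and real on $\mathbb R$. By (2), the function $\hat a(z)=K^{-z/2}a(z)$ satisfies
$$\hat a(z+1)+\hat a(z-1)=2\cos\theta\;\hat a(z).$$

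Next we bound its growth. By (9), the Pick function $L=-a'/a$ satisfies
$$\frac d{dy}\int_0^1\log|a(x+iy)|\,dx=\int_0^1\mathrm{Im}\,L(x+iy)\,dx\le\pi.$$
In particular $L$ has no linear term, so $L(x+iy)=o(y)$ uniformly for bounded $x$. It follows that $\log|a(x+iy)|\le(\pi+o(1))|y|$, uniformly for $0\le x\le2$.

The two entire functions $e^{\mp i\theta z}\bigl(\hat a(z+1)-e^{\mp i\theta}\hat a(z)\bigr)$ have period 1 and grow at most like $e^{(\pi+\theta+o(1))|y|}$. Since $\pi+\theta<2\pi$, they are constant. Hence $a(z)=c\,K^{z/2}\sin(\theta z+\gamma)$ with real $\gamma$ and $c\neq0$.

Finally, $a_v(z^+)\to a(z+1)$. The functions $a(z)$ and $a(z+1)$ span the same real space as $K^{z/2}\sin\theta z$ and $K^{z/2}\cos\theta z$. Replace $z$ by $\pi z/\theta$ and use (3). □

For $\nu\in\mathcal M_n$ and $j=1,2$, put $D_j(\nu)=\int(u^+)^j\,d(\tilde\nu-\tilde P)$.

**Lemma 9** *(i) Any sequence $\nu_v\in\mathcal M_n$ has a subsequence along which $D_j(\nu_v)\to\Phi_j(s)$ for $j=1,2$ and some $s\in\mathcal S$.*

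*(ii) For each $\alpha$, the distance from $\Phi_j(s_\alpha)$ to $\{D_j(\nu):\nu\in\mathcal M_n\}$ tends to zero.*

Proof. *Step 1: parametrization.* This step is the classical Weyl disc construction [1]. By the Christoffel–Darboux formula,
$$\mathcal K(z,u)=c_v\,\frac{A(z)B(u)-B(z)A(u)}{z-u}.$$
Evaluating at $z=u=0$ shows that $c_v>0$ for small $v$. Put $E=\sqrt{c_v}(B-iA)$ and $E^*=\sqrt{c_v}(B+iA)$. Then
$$E(x)E^*(u)-E^*(x)E(u)=2i(u-x)\mathcal K(x,u). \tag{10}$$
In particular $|E(z)|^2-|E^*(z)|^2=4\,\mathrm{Im}z\;\mathcal K(z,\bar z)$. So $\Theta=E^*/E$ has modulus less than 1 on $\mathbb C_+$. By Lemma 8, $\Theta\to e^{2\pi iz}$.

For $\nu\in\mathcal M_n$ and $z\in\mathbb C_+$, let $m_\nu,X,Y,U_k$ be the integrals of $1,E,E^*,\varphi_k$, respectively, against $d\tilde\nu(u)/(u-z)$. Since $\int\mathcal K(x,u)\,d\tilde\nu(u)=1$, equation (10) gives $EY-E^*X=2i$. Integrating (10) against $d\tilde\nu(x)d\tilde\nu(u)/((x-z)(u-\bar z))$ and using Bessel's inequality gives
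$$|X|^2-|Y|^2=4\,\mathrm{Im}z\left(\sum_{k<N}|U_k|^2-\int\frac{d\tilde\nu(u)}{|u-z|^2}\right)\le0.$$
Hence $Y\neq0$, $s_\nu:=X/Y\in\mathcal S$, and $EY=2i/(1-s_\nu\Theta)$.

The difference $X-Em_\nu$ depends only on the prescribed moments. Therefore
$$m_\nu-m_P=\frac{2i}{E^2}\left(\frac{s_\nu}{1-s_\nu\Theta}-\frac{s_P}{1-s_P\Theta}\right). \tag{11}$$
The map $s\mapsto s/(1-s\Theta)$ sends the unit disc to a disc of radius $1/(1-|\Theta|^2)$. Thus
$$|m_\nu(z)-m_P(z)|\le\frac1{\mathrm{Im}z\;\mathcal K(z,\bar z)}. \tag{12}$$

*Step 2: $c_v\to1$ and $s_P\to0$.* Take $\nu=P$, and let $\Psi(z)=\int|E|^2d\tilde P/(u-z)$. Then
$$\Psi-E^*X=\int E(u)\,\frac{E^*(u)-E^*(z)}{u-z}\,d\tilde P(u).$$
This is independent of $z$, because $E$ is orthogonal to polynomials of degree at most $N-2$. Likewise $\Psi-EY$ is the conjugate constant. Averaging the two identities shows that $|E|^2\tilde P$ is the measure of the Pick function $i(1+s_P\Theta)/(1-s_P\Theta)$.

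Along a subsequence, $s_P\to s_*\in\mathcal S$. These Pick functions then converge to
$$\Psi_*=i\,\frac{1+s_*e^{2\pi iz}}{1-s_*e^{2\pi iz}}.$$
Since $\Psi_*(iy)\to i$ as $y\to\infty$, its measure is nonzero. On the other hand, $c_v^{-1}|E|^2\tilde P\to du/\pi$ by (8) and Lemma 8. So $c_v\to c\in(0,\infty)$, and $\Psi_*=ic+c_0+c_1z$ with $c_0,c_1$ real. The limit at $i\infty$ forces $c=1$ and $\Psi_*\equiv i$, that is, $s_*=0$.

*Step 3: proof of (i).* Pass to a subsequence with $s_{\nu_v}\to s$. By (11) and Step 2, $m_{\nu_v}-m_P\to\Delta_s$. For $j=1,2$,
$$(u^+)^j=\frac{u^j}2+\frac1\pi\int_0^\infty\frac{u^{j+1}}{u^2+y^2}\,dy,\qquad \frac{u^{j+1}}{u^2+y^2}=u^{j-1}+\mathrm{Re}\,\frac{(iy)^j}{u-iy}.$$
The measures $\tilde\nu$ and $\tilde P$ share their moments up to order two, so
$$D_j(\nu)=\frac1\pi\int_0^\infty\mathrm{Re}\bigl[(iy)^j(m_\nu-m_P)(iy)\bigr]dy.$$

Each $\varphi_k$ has real zeros, so $\mathcal K(iy,-iy)$ is a polynomial in $y^2$ with nonnegative coefficients. These coefficients converge to those of $\sinh(2\pi y)/(2\pi y)$. Hence $\mathcal K(iy,-iy)\ge(1+y^4)/2$ for all $y>0$ once $v$ is small. By (12) and dominated convergence, $D_j(\nu_v)\to\Phi_j(s)$.

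*Step 4: proof of (ii).* We must construct distributions supported on $[0,\infty)$. Let $\psi_k(z)=\int\frac{\varphi_k(u)-\varphi_k(z)}{u-z}\,d\tilde P(u)$. We use two classical facts about the continued fraction of a moment problem [1, Chs. 1 and 3].

- For $\tilde P$, the function $\tau_P=-U_N/U_{N-1}$ is the Stieltjes transform $\int d\lambda(u)/(u-z)$ of a finite positive measure $\lambda$.
- If $\tau$ is the Stieltjes transform of any finite positive measure, then
$$-\frac{\psi_N+\tau\psi_{N-1}}{\varphi_N+\tau\varphi_{N-1}} \tag{13}$$
is the Stieltjes transform of a positive measure on $\mathbb R$. That measure has the moments of $\tilde P$ up to order $2N-1$, and for it $-U_N/U_{N-1}=\tau$.

Write $E=d\,(\varphi_N+\zeta\varphi_{N-1})$. The parameter of the measure in (13) is
$$s=\frac d{\bar d}\cdot\frac{T-i}{T+i},\qquad T=\frac{\tau-\mathrm{Re}\,\zeta}{\mathrm{Im}\,\zeta}.$$
Here $\zeta$ is not real because $E$ and $E^*$ are independent, and $\mathrm{Im}\,\zeta>0$ because $|s_P|\le1$. We may assume $d/\bar d\to\omega$. By Step 2, $T\to i$ when $\tau=\tau_P$. So $\lambda/\mathrm{Im}\,\zeta\to du/\pi$ vaguely.

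Fix a real $x_0\neq0$ and $M>\pi^2x_0^2$. Delete the part of $\lambda$ on $[-M,M]$, and add an atom of mass $|x_0|\sqrt M\,\mathrm{Im}\,\zeta$ at $\mathrm{sgn}(x_0)\sqrt M$. Let $\tau$ be the transform of the modified measure.

We claim that the measure given by (13) has no mass on $J=(-\infty,-K/h)$ when $v$ is small. On $J$, orthogonality gives
$$\varphi_{N-1}U_{N-1}=\int\frac{\varphi_{N-1}^2\,d\tilde P}{u-z}>0.$$
By the Christoffel–Darboux formula, $\varphi_NU_{N-1}-\varphi_{N-1}U_N$ is a negative constant. Thus $\tau_P$ is real analytic on $J$, and $\tau_P+\varphi_N/\varphi_{N-1}<0$ there.

For small $v$, the deleted mass is more than twice the added mass. Since $K/h\to\infty$, the weight $1/(u-z)$ varies over the modified points by a factor $1+o(1)$, uniformly for $z\in J$. Hence $\tau\le\tau_P$ on $J$. So (13) is real analytic on $J$, which proves the claim. The measure is therefore $\tilde\nu$ for some $\nu\in\mathcal M_n$.

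As $v\to0$, the corresponding function $T$ tends to
$$i-\frac1\pi\int_{-M}^M\frac{du}{u-z}+\frac{|x_0|\sqrt M}{\mathrm{sgn}(x_0)\sqrt M-z}.$$
This in turn tends to $x_0$ as $M\to\infty$. The constants $\omega(x_0-i)/(x_0+i)$ are dense in the unit circle. Step 3 and the continuity of $\Phi_j$ now give (ii). □

**Proof of Theorems 2 and 4.** By Lemma 9, the suprema and infima of $D_j$ over $\mathcal M_n$ converge to the extreme values of $\Phi_j$ in each case covered by Lemma 7. In all cases the $D_j$ are uniformly bounded. Since the first two moments are fixed,
$$\mathbb E_\nu(W)-p=f(K)h^2D_1(\nu),\qquad \mathbb E_\nu(W^2)-\mathbb E_P(W^2)=\pm f(K)h^3D_2(\nu),$$
with the minus sign when $K<1$.

Let $K\ne1$. The substitution $x=Ke^{vu}$ and dominated convergence give
$$\mathbb E_P(W^j)\sim j!\,f(K)\left(\frac{vK}{|\log K|}\right)^{j+1}=j!\,f(K)\left(\frac h{|\beta|}\right)^{j+1}.$$
Since $f(K)h\to0$, the squared mean of $W$ is negligible compared with $f(K)h^3$. Hence, uniformly over $\mathcal M_n$,
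$$\frac{\mathbb E_\nu(W)}p=1+\beta^2D_1(\nu)+o(1),\qquad \frac{\mathrm{Var}_\nu(W)}r=1+\tfrac12\beta^3D_2(\nu)+o(1).$$

Let $K=1$. Then $f(1)\sim(2\pi v)^{-1/2}$, $p\sim(v/2\pi)^{1/2}$ and $h=\pi v/\theta$. Hence, uniformly over $\mathcal M_n$,
$$\frac{\mathbb E_\nu(W)}p=1+\frac{\pi^2v}{\theta^2}D_1(\nu)+o(v),\qquad \mathrm{Var}_\nu(W)-r=-\frac{\pi v^2}{\theta^2}D_1(\nu)+o(v^2).$$
In both cases, Lemma 7 gives the stated values. □
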